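# Nonmonotone Newton Methods in Curved Valleys: The Exact Complexity of Every Memory Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonmonotone line searches were invented to speed up Newton's method in narrow curved valleys, yet their standard complexity bounds are no better than the monotone ones. We determine how much a memory of size $M$ can gain. On strongly convex $C^{1,1}$ penalty functions $h+\frac\rho2\max\{c,0\}^2$, the least number of damped coderivative-based Newton steps needed to follow the valley to the minimizer is
$$\Theta\big(\rho^{1/(2^{M+1}+1)}\big).$$
The exponents for $M=0,1,2,3,\dots$ are thus $\frac13,\frac15,\frac19,\frac1{17},\dots$. The lower bound holds on every problem of the class, for all step sizes in $(0,1]$ and all regularization parameters. The upper bound is attained by an explicit line search along the gradient-regularized Newton direction, and it extends to nonconvex valleys of any codimension. A memory of about $\log_2\log_2\rho$ is necessary and sufficient for a polylogarithmic number of iterations.

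## 1 Introduction

Newton's method solves the problem
$$\min f(x)\quad\text{s.t.}\quad x\in\mathbb R^n \tag{1.1}$$
rapidly once it is near a nondegenerate minimizer, and a line search is the usual way to bring it there. If $f$ has a narrow curved valley, however, insisting on descent forces short steps. Grippo, Lampariello and Lucidi [10] therefore proposed to accept $x_{k+1}=x_k+\alpha_kd_k$ whenever
$$f(x_{k+1})\le F_k+\nu\alpha_k\langle\nabla f(x_k),d_k\rangle,\qquad F_k:=\max_{0\le j\le\min\{k,M\}}f(x_{k-j}). \tag{1.2}$$
Here $\nu\in(0,\frac12)$, and $M$ is the *memory size*. The Armijo rule is the case $M=0$.

For $C^{1,1}$ functions, coderivative-based Newton methods were globalized by the Armijo rule in [13] and by the Wolfe rule in [4]. Kazemdehbashi, Liu and Mordukhovich [12] recently combined them with adaptive regularization and a hybrid line search (HAN) built on (1.2). Their experiments use $M=2$ and mostly show a gain. Their convergence results, however, read the same for every $M$. This leaves the question that motivates the method: how many iterations can the memory save, when both the step sizes and the regularization are free to adapt?

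The practical benefit of (1.2) in valleys is well documented [1, 10]. The general worst-case bounds [2, 9] show only that nonmonotone methods retain the monotone order of complexity. In constrained optimization, nonmonotone rules avoid the Maratos effect [3, 15], which concerns the final iterations. Jarre [11] proved that piecewise linear descent paths for the nonconvex Chebyshev–Rosenbrock function need a number of pieces exponential in the dimension. None of these results says how the iteration count improves with $M$.

We answer this question for quadratic penalty functions, a basic class of $C^{1,1}$ objectives, where the parameter $\rho$ measures the narrowness of the valley. Put
$$\theta:=\frac1{2^{M+1}+1}.$$
The contributions are as follows.

First, we construct a line search obeying (1.2) that reaches accuracy $\varepsilon$ in
$$O\big((M+1)(\rho^\theta+\log\rho)\big)+\log_2\log_2(1/\varepsilon)$$
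iterations on every regular curved valley (Theorem 4.2). The starting point is near the valley but may be far from the solution.

Second, on each of these valleys, every monotone Armijo-type rule with the same directions and bounded step sizes needs $\Omega(\rho^{1/3})$ iterations (Proposition 4.3). Cube-root growth for monotone Newton methods on Rosenbrock-type functions is an old informal observation, and we do not claim this exponent as new.

Third, on strongly convex penalty functions, no damped Newton method with memory $M$ does better than $\rho^\theta$, however it selects its step sizes and regularization (Theorem 5.3). Each additional unit of memory therefore gives a polynomial gain.

The following heuristic explains the exponent. At distance $r$ from the valley floor, the curvature along the valley is of order $\rho r$. A unit Newton step thus advances by about $1/(\rho r)$ and lands at distance about $r^2+(\rho r)^{-2}$. Writing $r=\rho^{-t}$, we obtain the tent map
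$$t\mapsto\min\{2t,\,2-2t\}.$$
A monotone method is held at the fixed point $\frac23$, where it advances by $\rho^{-1/3}$ per step. Memory $M$ admits the periodic orbit
$$2\theta\to4\theta\to\dots\to2^{M+1}\theta=1-\theta\to2\theta,$$
whose last step advances by $\rho^{-\theta}$. The line search below is designed to hold this unstable orbit.

Section 2 collects the tools and assumptions. Section 3 presents the method, and Section 4 analyzes it. Section 5 treats convex problems and proves the matching lower bound. Section 6 concludes, and the appendix proves two auxiliary propositions.

## 2 Tools of Variational Analysis

We write $\mathbb B$ for the closed unit ball and $\mathbb B_t(x):=x+t\mathbb B$. The generalized Hessian of a $C^{1,1}$ function is the limiting coderivative $D^*\nabla f(x)$; see [14]. We need only that $D^*\nabla f(x)(d)=\{\nabla^2f(x)d\}$ when $f$ is $C^2$ around $x$. We also use the Finsler–Debreu lemma [5]: if a symmetric matrix $L$ is positive definite on $\ker J$, then $L+tJ^TJ\succ0$ for all large $t$.

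**Definition 2.1.** Fix $\bar R\ge1$. A *damped Newton sequence with memory $M$* is a sequence $x_{k+1}=x_k+\alpha_kd_k$ such that
$$-\nabla f(x_k)\in D^*\nabla f(x_k)(d_k)+\mu_kR_kd_k,\qquad f(x_{k+1})\le F_k, \tag{2.1}$$
where $\alpha_k\in(0,1]$, $\mu_k\ge0$, and the symmetric matrices $I\preceq R_k\preceq\bar RI$ are arbitrary.

This includes the method of [12] with a fixed regularization matrix and either regularization strategy, whenever HAN returns step sizes at most one. That is always the case with the parameters of the experiments in [12].

Outside Section 5 we consider
$$f(x):=h(x)+\tfrac\rho2\|c(x)\|^2, \tag{2.2}$$
where $h:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are of class $C^3$. Let $J$ be the Jacobian of $c$. For some $h_1\in\mathbb R$, let $\Gamma$ be a compact, relatively open subset of $\{c=0,\ h\le h_1\}$. We call $\Gamma$ a *regular curved valley* if the following hold.

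- **(A1)** $J(y)$ has full row rank for all $y\in\Gamma$.
- **(A2)** The problem $\min\{h\mid c=0\}$ has exactly one KKT point $\bar x$ in $\Gamma$, and the Hessian of the Lagrangian at $\bar x$ is positive definite on $\ker J(\bar x)$.
- **(A3)** $\nabla^2c(y)[u,u]\ne0$ for all $y\in\Gamma$ and $0\ne u\in\ker J(y)$.

Rosenbrock's function, with $h=(1-x_1)^2$ and $c=x_2-x_1^2$, satisfies these conditions for every $h_1>0$. Sphere and orthogonality constraints always satisfy (A1) and (A3).

Fix $y_0\in\Gamma\setminus\{\bar x\}$ with $h(y_0)<h_1$. Every minimizer of $h$ on $\Gamma$ is then a KKT point, so $\bar x$ is the only one. Put $\Gamma_t:=\Gamma+t\omega\mathbb B$. We take $\omega>0$ so small that $J$ has full row rank on $\Gamma_3$ and $\Gamma_3\cap\{c=0,\ h\le h_1\}=\Gamma$. It is decreased further in the proofs of Propositions 3.1 and A.1, depending only on $h,c,\Gamma$.

**Constants.** The letters $C,\kappa$ denote positive constants that may change from line to line. They may depend on the fixed data $h,c,\Gamma,y_0,\bar R$ and on the parameters $\nu,\beta,q$. They never depend on $\rho$, $M$, $x_0$, $\varepsilon$, or the iteration. The symbols $O(\cdot)$ and $\asymp$ in the proofs refer to such constants. The phrase "for large $\rho$" may involve $x_0$, but never $M$.

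On $\Gamma_3$, let $P$ be the orthogonal projector onto $\ker J$, and define
$$v:=P\nabla h,\qquad \lambda:=-(JJ^T)^{-1}J\nabla h,\qquad w:=c-\lambda/\rho,$$
$$\phi:=h+\langle\lambda,c\rangle-\frac{\|\lambda\|^2}{2\rho},\qquad a:=\tfrac\rho2\|w\|^2 .$$
The function $\phi$ is a version of Fletcher's merit function [6]. It measures the height of the valley floor, and $a$ measures the altitude above it. With $g:=\nabla f$, direct calculation gives
$$f=\phi+a,\qquad g=v+\rho J^Tw,\qquad \nabla\phi=v+\nabla\lambda^Tw. \tag{2.3}$$
The functions $v,w,\phi$ have $C^2$ norms bounded uniformly in $\rho\ge1$. We abbreviate
$$G:=\|g\|,\qquad \tau:=\|v\|,\qquad r:=G/\rho,\qquad b:=1+G.$$
Since the two components of $g$ in (2.3) are orthogonal,
$$\tau\le G,\qquad G\asymp\tau+\rho\|w\|,\qquad \|w\|\le Cr,\qquad \rho\|c\|\le Cb. \tag{2.4}$$
By compactness there is $r_*>0$ such that, for large $\rho$,
$$x\in\Gamma_3,\quad \|c(x)\|\le r_*,\quad \phi(x)\le h_1\quad\Longrightarrow\quad x\in\Gamma_{1/2}. \tag{2.5}$$
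Finally, Proposition A.1 shows that for large $\rho$ the function $f$ has a unique minimizer $x_\rho$ on $\Gamma_3$. With $f^*:=f(x_\rho)$, it gives
$$f-f^*\asymp\tau^2+\rho\|w\|^2,\qquad \|x-x_\rho\|^2\le C\,(f(x)-f^*)\qquad\text{on }\Gamma_3. \tag{2.6}$$

## 3 Nonmonotone Newton Method with a Ladder Line Search

Every iteration uses the gradient-regularized Newton direction
$$d:=-\big(\nabla^2f(x)+qGI\big)^{-1}g,\qquad \Delta:=-\langle g,d\rangle. \tag{3.1}$$
This regularization goes back to Polyak [16] and is used in [13]. Only the choice of step size is new.

### 3.1 The ladder line search

The method alternates between descending toward the valley floor and taking one long step along it, as in predictor–corrector schemes. A number $\sigma>0$ estimates the slope $\tau$ of the floor. Put $\eta:=2\|\nabla f(x_0)\|/\rho$, which is small when $x_0$ is near the valley, and define
$$\delta=\delta(\sigma):=\eta\min\{\sigma,(\sigma/\rho)^\theta\},\qquad \gamma_0:=\sigma/\delta,\qquad \gamma_{i+1}:=\sqrt{\eta\rho\gamma_i}. \tag{3.2}$$
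The number $\delta$ is the intended length of the long step. The *rungs* $\gamma_i$ are target values of the gradient norm during the descent.

Suppose that $\eta\le1$ and $\sigma\le\rho$. We have $\gamma_i=\eta\rho\,(\gamma_0/(\eta\rho))^{2^{-i}}$ and $\gamma_0/(\eta\rho)\ge(\sigma/\rho)^{1-\theta}$. Since $(1-\theta)2^{-M}=2\theta$, it follows that
$$\delta\le\eta,\qquad \delta\le\eta\sigma,\qquad \gamma_0\ge1/\eta,\qquad \gamma_M\ge\rho\delta^2/\eta. \tag{3.3}$$
A long step raises the gradient norm to order $\rho\delta^2$. By the last inequality, at most $M$ rungs then lead back down, so the preceding peak is still in memory when the next long step is due.

If a long step must be shortened, we use the nonmonotone form of Goldstein's test [7]:
$$F_k-\tfrac12\alpha\Delta\le f(x_k+\alpha d)\le F_k-\nu\alpha\Delta. \tag{3.4}$$
Its left inequality prevents the reference value $F_k$ from falling too fast.

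### 3.2 Algorithm description

**Algorithm 1.** The input is $x_0$, $\rho$, $M$, $q>0$, $\nu\in(0,\frac12)$ and $\beta\in(0,1)$. Set $\sigma:=1$. The quantities $G,d,\Delta$ always refer to the current iterate, and the method stops if $G=0$.

1. **Descent.** While $G>2\gamma_0$, find the largest $i$ with $G>2\gamma_i$ and take the step size $\alpha=1-\gamma_i/G$.
2. **Long step.** Put $\sigma^+:=G\|d\|$. If $M=0$ or $\sigma^+\le\eta^{-2}\rho^{-1/2}$, go to Step 3. Otherwise take $\alpha=1$ if it satisfies (1.2), and any $\alpha\in(0,1)$ satisfying (3.4) if it does not. Set $\sigma:=\sigma^+$, update (3.2), and return to Step 1.
3. **Final phase.** From now on take the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with $f(x+\alpha d)\le f(x)-\nu\alpha\Delta$.

The algorithm uses $\rho$ and evaluates $f,\nabla f,\nabla^2f$. It does not use $h$ and $c$ separately. The next proposition shows that the direction is well defined and describes its effect.

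**Proposition 3.1 (The Newton step near the valley).** *There is $q_0>0$ such that the following hold for each $q\ge q_0$, all large $\rho$, and all $x\in\Gamma_2$ with $g\ne0$.*

*(i) The matrix in (3.1) is positive definite, $\|d\|\le\omega q_0/q$, and*
$$\Delta\ge\kappa\big(b\|d\|^2+\rho\|Jd\|^2+\rho r^2+\tau^2/b\big). \tag{3.5}$$

*(ii) There is $u\in\ker J$ with*
$$\|d-u\|\le Cr,\qquad \|u\|\asymp\tau/b,\qquad -\langle v,u\rangle\asymp\tau^2/b. \tag{3.6}$$

*(iii) For $\alpha\in(0,1]$ and $\chi:=\rho\|d\|^4/\Delta$,*
$$\|g(x+\alpha d)-(1-\alpha)g\|\le C\rho\,(r^2+\tau^2/b^2), \tag{3.7}$$
$$f(x+\alpha d)\le f(x)-\alpha\Delta\Big[\tfrac12-C\big(\alpha^2\|d\|+\alpha^2\sqrt\chi+\alpha^3\chi\big)\Big]. \tag{3.8}$$

*(iv) For $0<\alpha\le q/q_0$ and $s:=\alpha d$,*
$$\kappa\|s\|^2-Cb/\rho\le\|w(x+s)\|\le C(\|s\|^2+b/\rho). \tag{3.9}$$

*Proof.* With $L:=\nabla^2h+\sum_i\lambda_i\nabla^2c_i$, we have
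$$\nabla^2f=L+\rho\sum_iw_i\nabla^2c_i+\rho J^TJ.$$
By (A2) and the Finsler–Debreu lemma, $L+tJ^TJ\succeq\kappa I$ near $\bar x$ for a fixed $t$. If $\omega$ is small, $\tau$ is bounded away from zero on the rest of $\Gamma_3$. Hence $L+tJ^TJ\succeq(\kappa-C\tau)I$ on $\Gamma_3$. For $\rho\ge2t$, (2.4) gives
$$\nabla^2f\succeq(\kappa-C_0G)I+\tfrac\rho2J^TJ,$$
where $C_0$ does not depend on $q$. Put $q_0:=\max\{2C_0,2/\omega\}$. Then
$$A:=\nabla^2f+qGI\succeq(\kappa+\tfrac q2G)I+\tfrac\rho2J^TJ.$$
Since $\Delta=\langle Ad,d\rangle\le G\|d\|$, we obtain $\|d\|\le2/q$, $\|d\|\le CG/b$, and the first two terms of (3.5).

Let $B:=A-\rho J^TJ$. Then $\|B\|\le Cb$, $\|A\|\le C\rho$, and $B\succeq\kappa bI$ on $\ker J$. Thus $\Delta=\langle g,A^{-1}g\rangle\ge\kappa G^2/\rho$. If $v\neq0$, the Cauchy–Schwarz inequality also gives $\Delta\ge\langle g,v\rangle^2/\langle Av,v\rangle\ge\kappa\tau^2/b$. This proves (i).

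For (ii), let $u\in\ker J$ solve $PBu=-v$. The last two relations in (3.6) follow from the bounds on $B$. From $\rho J^TJd=-g-Bd$ and $\|Bd\|\le CG$ we get $\|(I-P)d\|\le Cr$. Since $PB(Pd-u)=-PB(I-P)d$, we also have $\|Pd-u\|\le Cr$.

The third derivatives of $f$ are $O(\rho)$, so
$$g(x+\alpha d)=(1-\alpha)g-\alpha qGd+O(\rho\|d\|^2).$$
Together with (3.6), this gives (3.7). Next, inserting $c(x+s)=c+Js+\frac12\nabla^2c[s,s]+O(\|s\|^3)$ into (2.2) yields
$$f(x+s)\le f(x)+\langle g,s\rangle+\tfrac12\langle\nabla^2f\,s,s\rangle+C\big(b\|s\|^3+\rho\|Js\|\|s\|^2+\rho\|s\|^4\big).$$
Taking $s=\alpha d$ and using $\langle\nabla^2f\,d,d\rangle\le\Delta$ and (3.5), we obtain (3.8).

For small $\omega$, (A3) and compactness give $\|\nabla^2c(x)[s,s]\|\ge4\kappa\|s\|^2-C\|Js\|\|s\|$. After decreasing $\omega$ to absorb the cubic remainder, we have for $\|s\|\le\omega$
$$\kappa\|s\|^2-\|c\|-C\|Js\|\le\|c(x+s)\|\le\|c\|+\|Js\|+C\|s\|^2.$$
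For $s=\alpha d$, the quantities $\|c\|$, $\|Js\|$ and $\|\lambda(x+s)\|/\rho$ are all $O(b/\rho)$. This proves (3.9). ∎

## 4 Convergence Analysis

We first show that Step 1 follows the rungs.

**Lemma 4.1 (One descent).** *Fix $K\ge1$ and $q\ge q_0$. Let $\eta$ be sufficiently small and $\rho$ large. Suppose that $0<\sigma\le K$ and that $p\in\Gamma_1$ satisfies*
$$\tau(p)\le K\sigma,\qquad 2\gamma_0<G(p)\le\frac{\eta\rho}2,\qquad \frac{\rho\sigma^2}{G(p)^2}\le K\eta\gamma_0,\qquad \ell:=\frac{G(p)}\rho+\sqrt{\frac{\eta\gamma_0}\rho}\le\eta\sigma.$$
*Let $i$ be the largest index with $G(p)>2\gamma_i$. Then Step 1, started at $p$, makes exactly $i+1\le\log_2\log_2\rho$ iterations. They satisfy the monotone Armijo condition and have total length at most $C\ell$, where $C$ may depend on $K$. The successive new gradient norms lie in $[\frac34\gamma_l,\frac54\gamma_l]$ for $l=i,\dots,0$.*

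*Proof.* The rungs increase to $\eta\rho$, so $i$ exists and $\gamma_i<\eta\rho/4$. Hence $\gamma_{l-1}=\gamma_l^2/(\eta\rho)\le\gamma_l/4$ for $1\le l\le i$. Moreover, $\rho^{-2^{-i}}\le\gamma_i/(\eta\rho)<\frac14$, which gives $i+1\le\log_2\log_2\rho$.

Assume inductively that the earlier steps behave as stated and that the current iterate satisfies
$$x\in\Gamma_2,\qquad \tau\le2K\sigma,\qquad 2\gamma_l<G\le2\gamma_{l+1}.$$
Either $x=p$ or $G\ge\frac34\gamma_1$. In the second case, $\rho\sigma^2/G^2\le2\delta^2\gamma_0/\eta\le2\eta\gamma_0$. In both cases, therefore,
$$\rho\sigma^2/G^2\le C\eta\gamma_0,\qquad \rho r^2\le4\gamma_{l+1}^2/\rho=4\eta\gamma_l. \tag{4.1}$$
Since $(1-\alpha)G=\gamma_l$, estimate (3.7) shows that the next gradient norm is $(1+O(\eta))\gamma_l$. It lies in $[\frac34\gamma_l,\frac54\gamma_l]$, so the next target is $\gamma_{l-1}$ if $l\ge1$, and the descent ends if $l=0$.

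Each step so far has multiplied $G$ by at most $\frac58$. The sums of $r$ and of $\sigma/G$ over these steps are thus dominated by geometric series. By (3.6) and (4.1), the length traveled is at most $C\ell\le C\eta\sigma$. As $\tau$ is Lipschitz, this restores the induction hypothesis.

Finally, $\|d\|\le C\eta$, and (3.5), (3.6) and (4.1) give $\sqrt\chi\le C\rho\|d\|^2/G\le C\eta$. The Armijo condition follows from (3.8) and $\nu<\frac12$. ∎

**Theorem 4.2 (Acceleration by memory).** *Assume (A1)–(A3) and let $q\ge q_0$. There is a neighborhood $U$ of $y_0$ with the following property. For each $x_0\in U$ with $c(x_0)\ne0$ there is $\rho_0$ such that, for all $\rho\ge\rho_0$ and all integers $M\ge0$, Algorithm 1 is well defined, and its step sizes lie in $(0,1]$ and satisfy (1.2). For every $\varepsilon\in(0,\frac12]$, it reaches $\|x_k-x_\rho\|\le\varepsilon$ within*
$$C\eta^{-2}(M+1)\big(\rho^\theta+\log\rho\big)+\log_2\log_2(1/\varepsilon) \tag{4.2}$$
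*iterations. Here $\eta\to2\|J(x_0)^Tc(x_0)\|>0$ as $\rho\to\infty$.*

*Proof.* By shrinking $U$ and then increasing $\rho_0$, we can make $\|x_0-y_0\|$ and $\eta$ as small as needed.

Let $z_1,z_2,\dots$ be the iterates at which Step 2 is entered. Let $\sigma_j$ be the value of $\sigma$ used in the descent to $z_j$, and put $\delta_j:=\delta(\sigma_j)$. If $z_j=x_k$, define
$$E_j:=F_k-\phi(z_j).$$
This is the altitude that the memory makes available. The proof consists of four claims.

**Claim 1.** *We have $z_1\in\Gamma_{1/2}$, $\frac12\le\tau(z_1)/\tau(y_0)\le2$, and $f(z_1)\le\frac12(h(y_0)+h_1)$. If $M\ge1$, then $E_1\ge\kappa\rho\delta_1^4$.*

Initially $\sigma=1$, $G(x_0)=\eta\rho/2$, and $\gamma_0=\rho^\theta/\eta\le\rho^{1/3}/\eta$. Lemma 4.1 therefore applies for large $\rho$. It gives $\|z_1-x_0\|\le C\eta$ and $a(z_1)\le C\gamma_0^2/\rho\le C\eta^{-2}\rho^{-1/3}$. The first three assertions follow by continuity.

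At $z_1$ the memory contains either $x_0$ or the iterate on rung $M$. By (3.3), it thus contains a point $x'$ with
$$G(x')\ge\min\{\eta\rho/2,\ \tfrac34\gamma_M\}\ge\rho\delta_1^2.$$
If $M\ge1$, then $\rho\delta_1^4\ge\eta^4\rho^{1/5}\to\infty$. Since $\tau$ and $\phi$ are bounded, (2.4) gives $E_1\ge a(x')-C\ge\kappa\rho\delta_1^4$. This proves the claim.

If $M=0$, the theorem now follows from Proposition A.2 applied at $z_1$. From now on let $M\ge1$, so that $\theta\le\frac15$. For bounded $\sigma>\eta^{-2}\rho^{-1/2}$ and large $\rho$,
$$\frac\sigma{\rho\delta^3}=\eta^{-3}\max\Big\{\frac1{\rho\sigma^2},\Big(\frac\sigma\rho\Big)^{1-3\theta}\Big\}\le\eta. \tag{4.3}$$
Also, $\delta(\cdot)$ is increasing and $\delta(t\sigma)\le t\delta(\sigma)$ for $t\ge1$. Comparable values of $\sigma$ therefore give comparable values of $\delta$, uniformly in $M$.

We prove by induction that every $z_j$ satisfies
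$$\begin{gathered}
z_j\in\Gamma_{1/2},\qquad \sigma_j>\eta^{-2}\rho^{-1/2},\qquad \tfrac34\le\frac{G(z_j)\delta_j}{\sigma_j}\le\tfrac54,\qquad K_1^{-1}\le\frac{\tau(z_j)}{\sigma_j}\le K_1,\\
\phi(z_j)\le\dots\le\phi(z_1),\qquad E_j\ge\kappa_1\rho\min_{l\le j}\delta_l^4.
\end{gathered}\tag{4.4}$$
The constants $K_1$ and then $\kappa_1$ are fixed in Claim 2. Later constants may depend on them, and $\eta$ is made small last. Assume (4.4) up to the index $j$, and omit this index.

**Claim 2.** *At $z$ we have $\|d\|\asymp\delta$, $\Delta\asymp\sigma\delta$, $\sigma^+\asymp\sigma$, and*
$$a(z)\le C\eta\sigma\delta,\qquad f(z)-f^*\asymp\phi(z)-f^*\asymp\sigma^2,\qquad E\ge\kappa\rho\delta^4. \tag{4.5}$$
*Moreover, for $\alpha\in(0,1]$,*
$$\phi(z+\alpha d)=\phi(z)-(1+O(\eta))\alpha\Delta, \tag{4.6}$$
$$\|w(z+\alpha d)\|\le C(\alpha^2+\eta)\delta^2,\qquad a(z+d)\ge2\kappa_1\rho\delta^4. \tag{4.7}$$

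By (4.4), $\sigma\le C$ and $G\ge3/(4\eta)\ge1$, so $G\le b\le2G$. Inequality (4.3) gives
$$r\le b/\rho\le C\eta\delta^2,\qquad \rho r^2\le C\eta\sigma\delta.$$
By (3.6), $\|u\|\asymp\delta$, and $\|d-u\|\le\frac12\|u\|$ for small $\eta$. Hence $\|d\|\asymp\delta$ and
$$K_2^{-1}\le\tau(z)/\sigma^+\le K_2, \tag{4.8}$$
where $K_2$ depends only on the constants in (3.6), and not on $K_1$. We fix
$$K_1:=2\max\{K_2,\ \tau(y_0),\ 1/\tau(y_0)\}.$$

Next, (2.3) and (3.6) give $-\langle v,d\rangle\asymp\sigma\delta$ and
$$\Delta=-\langle v,d\rangle+O(\rho r^2),\qquad \phi(z+\alpha d)-\phi(z)=\alpha\langle v,d\rangle+O(\alpha r\delta+\alpha^2\delta^2).$$
Since $\delta\le\eta\sigma$, we obtain $\Delta\asymp\sigma\delta$ and (4.6). Estimate (3.9) gives (4.7) for a sufficiently small $\kappa_1$. We also require $\kappa_1$ to be no larger than the constant in Claim 1. With these choices, (4.4) holds for $j=1$.

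Finally, $a(z)\le C\rho r^2\le C\eta\sigma\delta$, and (2.6) gives the middle part of (4.5). The same estimate holds at each earlier $z_l$. As $\phi(z_j)\le\phi(z_l)$, we get $\sigma_j\le C\sigma_l$, and hence $\delta_j\le C\delta_l$, for all $l\le j$. The last inequality of (4.4) now gives $E\ge\kappa\rho\delta^4$.

**Claim 3.** *If a long step is taken at $z_j$, then $z_{j+1}$ is reached within $M+1$ iterations, it satisfies (4.4), and*
$$\phi(z_{j+1})\le\phi(z_j)-\kappa\sigma_j\delta_j. \tag{4.9}$$

The function
$$\psi(\alpha):=\frac{F_k-f(z+\alpha d)}{\alpha\Delta}$$
is continuous on $(0,1]$, and $\liminf_{\alpha\downarrow0}\psi(\alpha)\ge1$. If the unit step is rejected, then $\psi(1)<\nu$. In that case some $\alpha\in(0,1)$ has $\psi(\alpha)\in[\nu,\frac12]$, which is (3.4).

Let $p:=z+\alpha d$ be the accepted point. If $\alpha=1$, then $a(p)\ge2\kappa_1\rho\delta^4$ by (4.7). Otherwise, (3.4) and (4.6) give
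$$a(p)=f(p)-\phi(p)\ge E+\tfrac14\alpha\Delta. \tag{4.10}$$
In both cases $a(p)\ge\kappa\rho\delta^4$. Comparison with (4.7) shows that $\alpha\ge\kappa$ and $\|w(p)\|\asymp\delta^2$. Since $\tau(p)\le C\sigma\le C\eta\rho\delta^3$, it follows that $G(p)\asymp\rho\delta^2$.

We now check the hypotheses of Lemma 4.1 for $\sigma^+$, marking the updated quantities by $+$. Relations (3.3) and (4.3) hold for $\sigma^+$, and $\delta^+\asymp\delta$. Hence $p\in\Gamma_1$, $\tau(p)\le C\sigma^+$, and
$$2\gamma_0^+\le C\eta\rho\delta^2<G(p)\le C\eta^2\rho\le\frac{\eta\rho}2,$$
$$\frac{\rho(\sigma^+)^2}{G(p)^2}\le C\,\frac{\sigma^+}{\rho(\delta^+)^3}\,\gamma_0^+\le C\eta\gamma_0^+,\qquad \ell\le C\eta\delta\le\eta\sigma^+.$$
The lemma therefore applies. Moreover, $G(p)\le2\gamma_M^+$ by (3.3). So the descent takes at most $M$ iterations, and $p$ is still in memory at $z_{j+1}$.

The descent has length $O(\eta\delta)$, and $\|\nabla\phi\|\le C\sigma$ along it. Thus
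$$|\phi(z_{j+1})-\phi(p)|\le C\eta\sigma\delta.$$
Together with (4.6) and $\alpha\ge\kappa$, this proves (4.9). It also gives
$$E_{j+1}\ge f(p)-\phi(z_{j+1})\ge a(p)-C\eta\sigma\delta.$$
If $\alpha<1$, then (4.10) yields $E_{j+1}\ge E_j$. If $\alpha=1$, then $E_{j+1}\ge\kappa_1\rho\delta_j^4$, because $\sigma\delta\le\eta\rho\delta^4$. The last inequality of (4.4) is therefore preserved with the same $\kappa_1$.

Since $\|z_{j+1}-z_j\|\le C\eta\sigma$, the value of $\tau$ changes by a factor of at most two. By (4.8), the bounds on $\tau/\sigma$ are preserved with the same $K_1$. The bounds on $G$ come from Lemma 4.1, and the lower bound on $\sigma_{j+1}$ comes from the test in Step 2. Finally, $\|c(z_{j+1})\|\le C\eta$ and $\phi(z_{j+1})\le h_1$, so $z_{j+1}\in\Gamma_{1/2}$ by (2.5). This completes the induction.

**Claim 4.** *The number of iterations is bounded by (4.2).*

Put $e_j:=\phi(z_j)-f^*$. By (4.4) and (4.5), $\kappa\rho^{-1/2}\le\sqrt{e_j}\le C$. By (4.9), the number of indices with $t/2<\sqrt{e_j}\le t$ is at most
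$$1+\frac{Ct}{\delta(t)}\le C\eta^{-1}\big(1+t^{1-\theta}\rho^\theta\big).$$
Summing over dyadic $t$ shows that there are at most $C\eta^{-1}(\log\rho+\rho^\theta)$ long steps. Each costs at most $M+1$ iterations together with the descent that follows it. The first descent costs at most $\log_2\log_2\rho$ iterations.

At the last point $z_j$ we have $\sigma^+\le\eta^{-2}\rho^{-1/2}$, so $\rho(f(z_j)-f^*)\le C\eta^{-4}$ by Claim 2. Also $f(z_j)\le\phi(z_1)+C\eta\le h_1$. By Proposition A.2, the final phase needs at most $C\eta^{-4/3}+\log_2\log_2(1/\varepsilon)$ iterations. Adding these counts gives (4.2). ∎

The line search is inexpensive. Step 1 needs no trial points. In Step 2, the argument following (4.10) shows that $\psi>\frac12$ on a fixed interval $(0,\kappa)$. Since $\Delta\ge\kappa/\rho$, the function $\psi$ is $C\rho^2$-Lipschitz on $[\kappa/2,1]$. Bisection therefore finds a step satisfying (3.4) with $O(\log\rho)$ function values.

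The next proposition shows that, on every regular curved valley, a monotone rule cannot match this gain along the same directions. It allows step sizes above one, and so covers Wolfe searches with a bounded number of expansions.

**Proposition 4.3 (Monotone line searches).** *Assume (A1)–(A3), and let $\bar\alpha\ge1$ and $q\ge\bar\alpha q_0$. Put $D:=\min\{\omega,\frac13\|y_0-\bar x\|\}$. Let $x_0$ be sufficiently close to $y_0$, and let $\rho$ be large. Then every sequence with directions (3.1) and step sizes in $(0,\bar\alpha]$ that satisfies (1.2) with $M=0$ needs at least $\kappa\rho^{1/3}$ iterations to come within distance $D$ of $x_\rho$.*

*Proof.* As $x_\rho\to\bar x$, the sequence must leave $\mathbb B_D(y_0)$. Put $\delta:=\rho^{-1/3}$ and $e:=f-f^*$. Consider a step $s=\alpha d$ from a point of this ball, and mark values at the new point by $+$. By (3.6), $\|s\|\le C\alpha(r+1/(\rho r))$.

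If $r\ge\delta$, then $\|s\|\le C\alpha r$, and $e\le C\rho r^2$ by (2.6). The Armijo condition and (3.5) give $e-e^+\ge\kappa\alpha\rho r^2$. Hence
$$\|s\|\le C\,\frac{e-e^+}{\sqrt{\rho e}}\le C\,\frac{\sqrt e-\sqrt{e^+}}{\sqrt\rho}.$$
By monotonicity, all such steps have total length at most $C\sqrt{e(x_0)/\rho}\le C(\|c(x_0)\|+\rho^{-1/2})$.

If $\delta^2\le r<\delta$, then $\|s\|\le C\delta$ directly. If $r<\delta^2$, then $f^+\le f$ and (2.3) give $\|w^+\|^2\le C\delta^4+C\delta^3\|s\|$, while (3.9) gives $\|w^+\|\ge\kappa\|s\|^2-C\delta^2$. Again $\|s\|\le C\delta$.

Leaving the ball therefore takes at least $\kappa/\delta$ steps. ∎

## 5 Application to Convex Penalty Problems

We now consider the strongly convex $C^{1,1}$ function
$$\tilde f(x):=h(x)+\tfrac\rho2\max\{c(x),0\}^2 \tag{5.1}$$
under the following assumption.

- **(B)** The functions $h,c:\mathbb R^n\to\mathbb R$, $n\ge2$, are strongly convex and of class $C^3$. There are $\bar x$ and $\bar\lambda>0$ with $c(\bar x)=0$, $\nabla c(\bar x)\ne0$, and $\nabla h(\bar x)+\bar\lambda\nabla c(\bar x)=0$.

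A simple example is the penalized projection onto a disk, with $h=\frac12\|x-(2,0)\|^2$ and $c=\frac12(\|x\|^2-1)$.

On $\{c=0\}$, the function $h$ agrees with the strongly convex function $h+\bar\lambda c$, which is minimized at $\bar x$. Hence $\Gamma:=\{c=0,\ h\le h_1\}$ shrinks to $\bar x$ as $h_1\downarrow h(\bar x)$. The KKT point $\bar x$ is nondegenerate and therefore isolated. So (A1)–(A3) hold for $h_1$ close to $h(\bar x)$. Since $c(x_\rho)=\lambda(x_\rho)/\rho>0$ for large $\rho$, the point $x_\rho$ is also the global minimizer of $\tilde f$.

The next lemma covers every step allowed by Definition 2.1.

**Lemma 5.1 (One arbitrary damped step).** *Under (B), there is a closed ball $V$ centered at $\bar x$ with the following property. Let $\rho\ge1$, $x\in V$, and $c:=c(x)>0$. Let $d$ solve the inclusion in (2.1) for $\tilde f$, with any $\mu\ge0$ and $I\preceq R\preceq\bar RI$. Let $s=\alpha d$ with $\alpha\in(0,1]$. Then, for some $t\in(0,1)$,*
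$$\|s\|\le Ct\Big(c+\frac1{1+\rho c}\Big), \tag{5.2}$$
$$\kappa\big(c^2+\|s\|^2\big)\le c(x+s)\le(1-t)c+\frac{2\bar\lambda t}\rho+C\|s\|^2. \tag{5.3}$$

*Proof.* As $\tilde f$ is $C^2$ around $x$, the inclusion reads
$$(B+\rho\nabla c\nabla c^T)d=-\nabla h-\rho c\nabla c,\qquad B:=\nabla^2h+\rho c\nabla^2c+\mu R. \tag{5.4}$$
All eigenvalues of $B$ are comparable to $\tilde b:=1+\rho c+\mu$. Put
$$\pi:=\langle\nabla c,B^{-1}\nabla c\rangle\asymp1/\tilde b,\qquad \hat\lambda:=-\langle\nabla c,B^{-1}\nabla h\rangle/\pi.$$
Then $|\hat\lambda-\bar\lambda|\le C\|\nabla h+\bar\lambda\nabla c\|$. We choose $V$ so small that $\bar\lambda/2\le\hat\lambda\le2\bar\lambda$. Multiplying (5.4) by $\nabla c^TB^{-1}$ gives
$$c+\langle\nabla c,s\rangle=(1-t)c+\frac{t\hat\lambda}\rho>0,\qquad t:=\frac{\alpha\rho\pi}{1+\rho\pi}. \tag{5.5}$$
In particular, $\|(I-P)s\|\le Ct(c+1/\rho)$. Projecting (5.4) gives $PBs=-\alpha P\nabla h$, and so
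$$\|Ps\|\le C\big(\|(I-P)s\|+\alpha/\tilde b\big).$$
Now $\alpha/\tilde b\le Ct(1/\tilde b+1/\rho)$, and both $1/\tilde b$ and $1/\rho$ are at most $C/(1+\rho c)$. This proves (5.2).

Thus $s$ is bounded, and Taylor's formula with (5.5) gives the upper bound in (5.3). Strong convexity gives
$$c(x+s)\ge c+\langle\nabla c,s\rangle+\kappa\|s\|^2\ge\kappa\|s\|^2.$$
If $\|s\|\le c/(2\|\nabla c\|)$, then also $c(x+s)\ge c/2\ge\kappa c^2$. Otherwise $\|s\|^2\ge\kappa c^2$. The lower bound in (5.3) follows in both cases. ∎

By (5.2), a long step can start only very near the valley floor. By (5.3), the constraint violation decreases at most quadratically, so the preceding $M$ iterates were already low. They then leave no room for the increase that a long step causes. The next proof quantifies this.

**Proposition 5.2 (Lower bound).** *Assume (B). Let $y_0\ne\bar x$ be an interior point of $V$ with $c(y_0)=0$. Choose $0<D\le\frac13\|y_0-\bar x\|$ with $\mathbb B_D(y_0)\subset V$. Let $x_0$ be sufficiently close to $y_0$, with $c(x_0)>0$. Then, for all $\rho\ge1$ and $M\ge0$, every damped Newton sequence for $\tilde f$ with memory $M$ needs at least $\kappa\rho^\theta$ iterations to leave $\mathbb B_D(y_0)$.*

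*Proof.* Put $\delta:=\rho^{-\theta}$, so that
$$1/\rho=\delta^{2^{M+1}+1}\le\delta^3.$$
We may assume that $\delta$ is below a small constant, since at least one iteration is always needed. Write $c_k:=c(x_k)$ and $s_k:=x_{k+1}-x_k$. Consider an index $k$ with $x_0,\dots,x_k\in\mathbb B_D(y_0)$. By (5.3), $c_0,\dots,c_{k+1}$ are positive.

**Claim 1.** *There is a constant $\bar c>0$ such that $\delta\le c_k\le\bar c$ implies $\|s_k\|\le C(c_k-c_{k+1})$.*

Here $1/(\rho c_k)\le\delta^2\le c_k$, so $\|s_k\|\le Ctc_k$. By (5.3),
$$c_{k+1}\le c_k-tc_k\big(1-2\bar\lambda\delta^2-Cc_k\big)\le c_k-\tfrac12tc_k,$$
which proves the claim.

**Claim 2.** *If $c_k\le\delta$, then $\|s_k\|\le C\delta$ and $c_{k+1}\le2\delta$.*

If $c_k\ge1/(\rho\delta)$, the first assertion follows from (5.2). Suppose that $c_k<1/(\rho\delta)=\delta^{2^{M+1}}$. Let $\kappa_0\le1$ be a constant for which the lower bound in (5.3) holds. Then $\kappa_0c_{i+1}\ge(\kappa_0c_i)^2$ for $i\le k$, and hence
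$$\kappa_0c_{k-j}\le(\kappa_0c_k)^{2^{-j}}\le\delta^2\qquad(0\le j\le\min\{k,M\}).$$
By (2.1), $\tilde f(x_{k+1})\le\tilde f(x_{k-j})$ for one of these $j$. Therefore
$$\kappa_0^2\|s_k\|^4\le c_{k+1}^2\le\kappa_0^{-2}\delta^4+\frac2\rho\big(h(x_{k-j})-h(x_{k+1})\big).$$
If $M\ge1$, the last term is at most $C/\rho\le C\delta^5$, because $h$ is bounded on $V$ and bounded below on $\mathbb R^n$. If $M=0$, then $j=0$, and by convexity it is at most $C\delta^3\|s_k\|$. Both cases give $\|s_k\|\le C\delta$. The upper bound in (5.3) then gives $c_{k+1}\le\delta+C\delta^2\le2\delta$.

To finish, we may assume that $\max\{c_0,2\delta\}\le\bar c$. By Claim 1, the values $c_k$ decrease until they first fall to $2\delta$ or below, and the length traveled until then is at most $Cc_0$. Afterwards, the two claims show that $c_k$ stays at most $2\delta$ and that every step has length at most $C\delta$. Hence
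$$\|x_{k+1}-y_0\|\le\|x_0-y_0\|+Cc_0+C(k+1)\delta.$$
For $x_0$ close to $y_0$, the first two terms sum to at most $D/2$. Leaving the ball thus requires $k+1\ge D/(2C\delta)$. ∎

Let $N_M(\rho,\varepsilon)$ be the least $k$ for which some damped Newton sequence for $\tilde f$, with memory $M$ and starting point $x_0$, satisfies $\|x_k-x_\rho\|\le\varepsilon$.

**Theorem 5.3 (Exact complexity of memory $M$).** *Assume (B). Let $y_0\ne\bar x$ be sufficiently close to $\bar x$, with $c(y_0)=0$. Let $x_0$ be sufficiently close to $y_0$, with $c(x_0)>0$. Then there are positive numbers $\kappa,C_*,\varepsilon_0,\rho_0$ such that, for all $\rho\ge\rho_0$, all integers $M\ge0$, and all $\varepsilon\in(0,\varepsilon_0]$,*
$$\kappa\,\rho^{\frac1{2^{M+1}+1}}\ \le\ N_M(\rho,\varepsilon)\ \le\ C_*(M+1)\Big(\rho^{\frac1{2^{M+1}+1}}+\log\rho\Big)+\log_2\log_2\frac1\varepsilon.$$
*The upper bound is attained by Algorithm 1. In particular, $N_M(\rho,\varepsilon)=\Theta(\rho^{1/(2^{M+1}+1)})$ for fixed $M$ and $\varepsilon$.*

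*Proof.* Choose $h_1$ and $\omega$ so that (A1)–(A3) hold and $\Gamma_3\subset\operatorname{int}V$. Take $y_0$ with $h(y_0)<h_1$, take $D$ as in Proposition 5.2, and put $\varepsilon_0:=\min\{D,\frac12\}$. For large $\rho$, every point of $\mathbb B_D(y_0)$ is farther than $D$ from $x_\rho$. Proposition 5.2 then gives the lower bound.

For the upper bound, run Algorithm 1 on the function $f$ in (2.2). By the proof of Theorem 4.2, its iterates stay in $\Gamma_3\subset V$. The functions $f$ and $\tilde f$ coincide on the open set $\{c>0\}$. By (5.3) and induction, all iterates and all trial points lie in this set. The algorithm therefore runs identically on $\tilde f$, and Theorem 4.2 applies. ∎

**Corollary 5.4 (Memory needed for polylogarithmic complexity).** *In the setting of Theorem 5.3, fix $\varepsilon$. With $M=\lceil\log_2\log_2\rho\rceil$, Algorithm 1 needs $O(\log\rho\,\log\log\rho)$ iterations. If $M\le(1-\zeta)\log_2\log_2\rho$ for a fixed $\zeta\in(0,1)$, then $N_M(\rho,\varepsilon)$ grows faster than every power of $\log\rho$.*

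*Proof.* In the first case $\rho^\theta\le2$. In the second, $2^{M+1}+1\le3\cdot2^M$ gives $\log_2\rho^\theta\ge\frac13(\log_2\rho)^\zeta$. ∎

These bounds are consistent with the experience that small memories suffice. For $\rho=10^9$, the factor $\rho^\theta$ is about $1000$, $63$, $10$ and $3.4$ for $M=0,1,2,3$. For the memory $M=2$ used in [12], the optimal order is $\rho^{1/9}$, and no adaptive choice of $\mu_k$ improves it.

It matters that $x_0$ lies off the valley floor. Suppose instead that $c(x_0)>0$ but $\tilde f(x_0)$ stays bounded as $\rho\to\infty$. Then $\tilde f(x_k)\le\tilde f(x_0)$ gives $c_k=O(\rho^{-1/2})$, and (5.3) limits every step taken in $V$ to length $O(\rho^{-1/4})$. Such a start needs $\Omega(\rho^{1/4})$ iterations with any memory. For $M\ge1$, a start with a much larger objective value is thus polynomially faster.

## 6 Conclusion

We have determined the iteration complexity of damped Newton methods on strongly convex penalty functions for every memory size. The exponent is $1/(2^{M+1}+1)$, so each additional stored function value nearly halves it. The optimal rate is attained by changing the line search alone, and the upper bound holds on all regular curved valleys.

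The lower bound concerns the methods of Definition 2.1. It does not apply to methods that exploit the penalty structure directly, such as [8]. It also uses the strong convexity of $c$, so we do not claim it for Rosenbrock's function or for the squared distances that arise in forward–backward envelopes. The upper bound requires a sufficiently large $q$ and a start in a $\rho$-independent neighborhood of the valley.

Three questions remain open. The first is the exact exponent when step sizes above one are allowed. The second is how much of the gain survives under plain backtracking, as in [10] and in HAN. The third is the case of several inequality constraints whose active set changes along the valley.

## Appendix: Required Propositions

**Proposition A.1 (Uniform growth).** *Under (A1) and (A2), for small $\omega$ and large $\rho$, the function $f$ has a unique minimizer $x_\rho$ on $\Gamma_3$. Moreover, $x_\rho\to\bar x$, $v(x_\rho)=0$, $w(x_\rho)=0$, and (2.6) holds.*

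*Proof.* Let $x_\rho$ be any minimizer. Since $h(x_\rho)\le f(x_\rho)\le h(\bar x)$, every cluster point as $\rho\to\infty$ satisfies $c=0$ and $h\le h(\bar x)$, and so equals $\bar x$. Hence $x_\rho\to\bar x$ and $f^*\to h(\bar x)$. For large $\rho$ the point $x_\rho$ is interior. So $g(x_\rho)=0$, and $v,w$ vanish there by (2.4).

We have $v=\nabla h+J^T\lambda$, so $P\nabla v(\bar x)=PL(\bar x)$, with $L$ as in the proof of Proposition 3.1. By (A2), the derivative of $(v,c)$ at $\bar x$ is injective. Since $w\to c$ in $C^2$, there is a fixed ball $W$ around $\bar x$ on which
$$\tau+\|w\|\asymp\|x-x_\rho\|.$$

The Hessian of $h+\langle\lambda,c\rangle$ at $\bar x$ is $L+J^T\nabla\lambda+\nabla\lambda^TJ$, which is positive definite on $\ker J(\bar x)$. By the Finsler–Debreu lemma, for a fixed large $t$ and after shrinking $W$, the function $\Psi:=\phi+\frac t2\|w\|^2$ is strongly convex on $W$, uniformly for large $\rho$. Its gradient vanishes at $x_\rho$ by (2.3). Hence $\Psi-f^*\asymp\|x-x_\rho\|^2$ on $W$. As $f=\Psi+\frac{\rho-t}2\|w\|^2$, this proves (2.6) on $W$.

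On $\Gamma_3\setminus W$, for small $\omega$ and large $\rho$, both $\tau$ and $\phi-f^*$ are bounded and bounded away from zero. There (2.6) follows from $f=\phi+a$. Uniqueness follows from (2.6). ∎

**Proposition A.2 (The monotone phase).** *Let $q\ge q_0$, let $\rho$ be large, and let $\varepsilon\in(0,\frac12]$. Start Step 3 at $z\in\Gamma_3$ with $f(z)\le h_1$. Then its iterates stay in $\Gamma_{1/2}$ and come within distance $\varepsilon$ of $x_\rho$ after at most*
$$C\Big(1+\big(\rho(f(z)-f^*)\big)^{1/3}\Big)+\log_2\log_2(1/\varepsilon)$$
*iterations.*

*Proof.* A point of $\Gamma_3$ with $f\le h_1$ has $\|c\|\le C\rho^{-1/2}$ and $\phi\le h_1$, so it lies in $\Gamma_{1/2}$ by (2.5). Since the steps decrease $f$ and have length at most $\omega$, all iterates lie there.

Put $e:=f-f^*$. By (3.8), backtracking returns $\alpha\ge\kappa\min\{1,\chi^{-1/3}\}$. One step therefore decreases $e$ by at least
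$$\kappa\min\big\{\Delta,\ \rho^{-1/3}(\Delta/\|d\|)^{4/3}\big\}.$$
By (2.4), (2.6) and (3.5), we have $e\le Cb\Delta$, $b\Delta\le C(\Delta/\|d\|)^2$, and $b\le1+C\sqrt{\rho\Delta}$. The first and third inequalities give $\Delta\ge\kappa\min\{e,\rho^{-1/3}e^{2/3}\}$. The first and second give $\Delta/\|d\|\ge\kappa\sqrt e$. Thus $\xi:=\rho e$ obeys
$$\xi^+\le\xi-\kappa\min\{\xi,\xi^{2/3}\}.$$
While $\xi\ge1$, each step reduces $\xi^{1/3}$ by a constant, and afterwards $\xi$ decreases geometrically. So $\xi$ falls below any prescribed constant within $C(1+\xi(z)^{1/3})$ steps.

Now let $\xi$ be small. By (2.4) and (2.6), $\xi\asymp\rho\tau^2+G^2$. Hence $G\le C\sqrt\xi$, $\|d\|\le C\sqrt{\xi/\rho}$, and $\chi\le C\rho\|d\|^2\le C\xi$. The unit step is accepted by (3.8), and (3.7) gives $G(x+d)\le C\xi$.

Put $y:=\rho(c+Jd)$. Then $\|y\|\le C$ and $\|y-\rho c\|\le CG$. The Newton equation reads
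$$\nabla h+J^Ty+\Big(\nabla^2h+\rho\sum_ic_i\nabla^2c_i\Big)d+qGd=0.$$
Taylor's formula therefore gives
$$\nabla h(x+d)+J(x+d)^Ty=O\big(G\|d\|+\|d\|^2\big).$$
Applying $P(x+d)$, we find $\tau(x+d)\le C\xi/\sqrt\rho$. Consequently $\xi^+\le C\xi^2$. Since $\|x-x_\rho\|^2\le C\xi/\rho$, a further $\log_2\log_2(1/\varepsilon)+C$ steps suffice. ∎

## References

[1] M. Ahookhosh, S. Ghaderi. On efficiency of nonmonotone Armijo-type line searches. arXiv:1408.2675.

[2] C. Cartis, Ph. R. Sampaio, Ph. L. Toint. Worst-case evaluation complexity of non-monotone gradient-related algorithms for unconstrained optimization. *Optimization* 64 (2015).

[3] R. M. Chamberlain, M. J. D. Powell, C. Lemaréchal, H. C. Pedersen. The watchdog technique for forcing convergence in algorithms for constrained optimization. *Math. Programming Stud.* 16 (1982).

[4] M. Chao, B. S. Mordukhovich, Z. Shi, J. Zhang. Coderivative-based Newton methods with Wolfe linesearch for nonsmooth optimization. Preprint, 2024.

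[5] G. Debreu. Definite and semidefinite quadratic forms. *Econometrica* 20 (1952).

[6] R. Fletcher. A class of methods for nonlinear programming with termination and convergence properties. In *Integer and Nonlinear Programming*, North-Holland, 1970.

[7] A. A. Goldstein. On steepest descent. *SIAM J. Control* 3 (1965).

[8] N. I. M. Gould. On the convergence of a sequential penalty function method for constrained minimization. *SIAM J. Numer. Anal.* 26 (1989).

[9] G. N. Grapiglia, E. W. Sachs. A generalized worst-case complexity analysis for non-monotone line searches. arXiv:1911.06072.

[10] L. Grippo, F. Lampariello, S. Lucidi. A nonmonotone line search technique for Newton's method. *SIAM J. Numer. Anal.* 23 (1986).

[11] F. Jarre. On Nesterov's smooth Chebyshev–Rosenbrock function. *Optim. Methods Softw.* 28 (2013).

[12] S. Kazemdehbashi, Y. Liu, B. S. Mordukhovich. Nonmonotone coderivative-based Newton methods for nonsmooth optimization with machine learning applications. arXiv:2610.09364.

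[13] P. D. Khanh, B. S. Mordukhovich, V. T. Phat, D. B. Tran. Globally convergent coderivative-based generalized Newton methods in nonsmooth optimization. *Math. Program.* 205 (2024).

[14] B. S. Mordukhovich. *Second-Order Variational Analysis in Optimization, Variational Stability, and Control.* Springer, 2024.

[15] E. R. Panier, A. L. Tits. Avoiding the Maratos effect by means of a nonmonotone line search I: General constrained problems. *SIAM J. Numer. Anal.* 28 (1991).

[16] R. A. Polyak. Regularized Newton method for unconstrained convex optimization. *Math. Program.* 120 (2009).
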